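# Who Are the Joneses? Cooperation and the Network of Social Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed groups play a finite symmetric game by a win–stay, lose–shift rule. A player's aspiration level is an average, with arbitrary positive weights, of the payoffs in the groups that his own group observes. I characterize the networks for which cooperation is the only stochastically stable outcome throughout a class of games that includes Cournot oligopoly. With a fine grid of outputs, a strongly connected network of Cournot markets selects the Walrasian outcome, selects collusion, or leaves every output between the two stochastically stable. For sparse networks in which partners share their weights, I also characterize when cooperation survives small noise uniformly in the size of the population. The second condition is strictly stronger than the first.

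*JEL classification numbers:* C72, C73, D85, L13.

## 1 Introduction

People judge their payoffs by those of others, but few know the average payoff of the whole population. A manager follows some markets, and within them he pays more attention to some firms than to others. Most theories of aspiration learning leave this out. They derive aspirations either from a player's own history (Karandikar et al., 1998; Chasparis et al., 2013) or from the experience of the population at large (Palomino and Vega–Redondo, 1999).

The second approach has produced a strong prediction. Dixon (2000) shows that a continuum of duopolies comes to collude if firms experiment whenever they earn less than the economy-wide average. Oechssler (2001) obtains cooperation in a class of symmetric $n$–person games with as few as two groups. He also points out that models of social learning predict Walrasian, Cournot–Nash or collusive behavior, depending on who is imitated. The models he compares, however, differ in the learning rule as well as in the reference group.

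In this paper I keep the rule fixed and let the comparisons vary. Each group observes some set of groups, and each of its members puts arbitrary positive weights on the players in them. One property of the weights turns out to be decisive. Say that a group *distorts* another if one of its members weighs the players of that group unequally. Call a set of groups *insulated* if it distorts no group outside the set. There are four results.

1. A strongly connected network yields cooperation in all games of a class that contains Oechssler's if and only if it has two disjoint insulated sets (Proposition 1, which also covers networks that are not strongly connected). With the population average, every single group is insulated, and the condition reduces to having two groups.

2. In Cournot oligopoly on a fine grid, a strongly connected network falls into one of three cases (Proposition 2). A single market is Walrasian. Markets with two disjoint insulated sets collude. Otherwise every output between these extremes is stochastically stable. With several markets, the last case is the generic one.

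3. In a large population somebody is always trembling. For sparse networks in which partners share their weights, cooperation is uniform in population size, in all games of the class, if and only if in addition every group lies in an insulated set of bounded size (Proposition 3). Without this bound there is a game in which some groups rarely cooperate, however small the noise.

4. In a given game without ties, distortions can average out. If partners share their weights, all players receive equal attention, and the network mixes well, then most groups in a large population cooperate (Proposition 4). A bounded number of comparisons per group is enough.

The role of the reference group has mainly been studied for rules that copy actions. Copying successful rivals leads to the Walrasian outcome (Vega–Redondo, 1997). Copying players in the same role elsewhere favors Nash behavior (Schlag, 1998; Apesteguia et al., 2007). Alós–Ferrer and Weidenholzer (2008) separate observation from interaction in coordination games on networks. For win–stay, lose–shift with local average aspirations, Amaral et al. (2016) study two–action games by a master equation and by simulation. I know of no earlier characterization of the networks that sustain cooperation under this rule.

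The reason why distortions matter is simple. A small departure from collusion shifts profit between firms to first order, but destroys profit only to second order. An even-handed observer sees a loss and stays content. An observer who favors the deviator sees a gain and starts to experiment.

## 2 Aspiration learning in a network

A symmetric game with $n\ge2$ players, finite action set $A$ and payoffs $\Pi_i(a)$ is played in each of $k$ fixed groups. Symmetry means that permuting the actions permutes the payoffs. A *state* lists the action profiles of all groups, and $\Pi_q$ denotes the current payoff of player $q$.

Each group *observes* a nonempty set of groups, which may include itself. Each of its members $p$ has weights $w_{pq}$ that sum to one, with $w_{pq}>0$ exactly if $q$ belongs to an observed group. These data form the *network*. Player $p$ is *dissatisfied* if
$$\Pi_p<\sum_q w_{pq}\Pi_q .$$
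In every period each player draws an action from a distribution $\varphi$ with full support on $A$. A dissatisfied player adopts it. A satisfied player adopts it only if he trembles, which has probability $\varepsilon$. All draws and trembles are independent.

Let $\Pi=\sum_i\Pi_i$ be the joint payoff. A profile is *flat at $v$* if all $n$ players earn $v$. I call the game *admissible* if there is a symmetric profile $a^c$, flat at $\pi^c$, such that

$$\Pi(a)\le n\pi^c\ \text{ and }\ \min_i\Pi_i(a)<\pi^c\quad\text{for all }a\ne a^c, \tag{1}$$

$$\text{at each flat profile }a\neq a^c\text{ some unilateral deviation raises }\Pi. \tag{2}$$

Games whose joint payoff has a unique, symmetric local maximum in the sense of Oechssler (2001) are admissible. An example is the prisoner's dilemma in which each act of cooperation raises the joint payoff. The Cournot games of Section 3 are admissible as well. Let $s^c$ be the state in which all groups play $a^c$.

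A nonempty set of groups is *closed* if it observes no group outside itself. A minimal closed set is a *component*. Play in a closed set is a Markov chain of its own. Group $g$ *distorts* $h\ne g$ if some member of $g$ gives unequal weights to the members of $h$. A nonempty set is *insulated* if none of its groups distorts a group outside the set. By (1), an insulated set that plays $a^c$ is satisfied whatever the other groups do.

For $\varepsilon>0$ there is a unique stationary distribution $\mu_\varepsilon$. The states in the support of $\lim_{\varepsilon\to0}\mu_\varepsilon$ are *stochastically stable*. They form those absorbing sets of the unperturbed process that are roots of minimum cost spanning trees, where the cost of an edge is the number of trembles it requires (Young, 1993). Since every edge costs at least one, we have the following familiar criterion (cf. Samuelson, 1994; Ellison, 2000).

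**(T)** An absorbing set $E$ is stochastically stable if every other absorbing set leads to it by a chain of one–tremble transitions between absorbing sets. It is the only stable set if, in addition, no single tremble leads from $E$ to another absorbing set.

A state is *reachable* if it results from finitely many moves of dissatisfied players. A dissatisfied player may draw his old action, so in constructing a path we can always let players stand still.

One kind of move is used throughout.[^1] Give $a^c$ *rank* 0. Give any other profile rank $n+1-m$, where $m$ is the largest number of players who use the same action. Suppose that a group is not at $a^c$ and that all its worst-off members are dissatisfied.

- If its profile is flat, all members can move to $a^c$.
- Otherwise, take the action of a worst-off member. All its users are worst-off by symmetry, and they can move to a most frequent action among the remaining ones.

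Either move lowers the rank and is called a *reduction*. A state is *reduced* if no reduction is possible. From any state, reductions lead to a reduced state without moving the groups at $a^c$.

**Lemma 1** *Let the game be admissible.*

*(a) Suppose that the lowest payoff in a reduced state is $v<\pi^c$ and that a member of $g$ earns $v$. Then the groups that $g$ observes, directly or indirectly, are all flat at $v$. They form a closed set.*

*(b) If every component contains a group at $a^c$, then $s^c$ is reachable.*

*(c) In a component, the absorbing sets are the single states in which all players earn the same.*

**Proof.** (a) If a member of an observed group earned more than $v$, all worst-off members of $g$ would be dissatisfied, and $g$ could be reduced. Now repeat the argument for the observed groups.

(b) Pass to a reduced state. Every closed set contains a component, and hence a group at $a^c$. By (a) nobody earns less than $\pi^c$, so the state is $s^c$.

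(c) States with equal payoffs are absorbing. By (a) and (1), every reduced state of a component is of this kind. ■

**Proposition 1** *The state $s^c$ is the only stochastically stable state in every admissible game if and only if*

$$\textit{every component contains two disjoint insulated sets.} \tag{I}$$

**Proof.** Assume (I), and consider a component with disjoint insulated subsets $S$ and $S'$. I check the two conditions in (T).

Since $S$ is not closed, some $g\in S$ observes a group $h\notin S$, and it does so without distortion. In an absorbing state other than $s^c$, all groups are flat at some $v<\pi^c$. By (2), one tremble can raise the joint payoff of $h$. All members of $g$ are then dissatisfied and can move to $a^c$. By Lemma 1(b), $s^c$ is reachable.

A single tremble at $s^c$ misses $S$ or $S'$. That set stays at $a^c$, so $s^c$ remains reachable whatever happens next. Hence no other absorbing set can be entered.

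Thus the limit distribution has every component at $a^c$. By Lemma 1(b), the only absorbing set of the whole network that contains such a state is $\{s^c\}$.

If (I) fails, Proposition 2 below gives an admissible game in which some component has a stochastically stable state other than $s^c$. ■

## 3 Cournot oligopoly

Let $\Pi_i(a)=a_iP(\sum_j a_j)-c(a_i)$ for outputs in $[0,\bar x]$. The functions $P$ and $c$ are continuously differentiable, $P'<0$, $c$ is convex, and revenue $R(X)=XP(X)$ is strictly concave. I assume that there are collusive and Walrasian outputs $x^c,x^w\in(0,\bar x]$, defined by
$$R'(nx^c)=c'(x^c),\qquad P(nx^w)=c'(x^w).$$
Then $x^c<x^w$. Firms choose from a finite grid $A\subset(0,\bar x]$ that contains both. Its *mesh* is the largest gap between neighboring points.

Two facts will be needed. The first is the relative payoff property behind Vega–Redondo's (1997) result.

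**(F1)** If exactly two outputs $x$ and $y$ are used in a market, and $x<y\le x^w$ or $x^w\le y<x$, then the firms at $y$ earn strictly more. Indeed, price exceeds marginal cost on $[x,y]$ in the first case, and falls short of it on $[y,x]$ in the second.

**(F2)** At an asymmetric flat profile, one firm can raise the profits of all. It only has to copy a smaller rival. At the old price its profit would be unchanged, and the price rises.

The game is admissible. The joint profit is at most $R(X)-nc(X/n)$, which is maximal only at total output $X=nx^c$. At that total, a firm producing less than $x^c$ earns less than $\pi^c$. This gives (1). Condition (2) follows from (F2) at asymmetric profiles. At symmetric ones a move to $x^c$ raises the joint profit, because $R'$ is strictly decreasing and $c'$ is nondecreasing.

**Proposition 2** *Fix a network and a component $C$. For all grids with sufficiently small mesh, play in $C$ is as follows.*

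*(a) If $C$ is a single market, then in the only stochastically stable state all firms produce $x^w$.*

*(b) If $C$ contains two disjoint insulated sets, then in the only stochastically stable state all firms produce $x^c$.*

*(c) In all other cases, the state in which all firms produce $x$ is stochastically stable for every $x\in A\cap[x^c,x^w]$.*

**Proof.** Part (b) was shown in the proof of Proposition 1.

(a) In an asymmetric absorbing state, a tremble to a most frequent output lowers the rank. Reductions then lead to an absorbing state. So a chain of single trembles leads to a symmetric state. If its output is not $x^w$, let one firm tremble to $x^w$. By (F1) the others are dissatisfied and can follow. Conversely, a firm that trembles away from the Walrasian state earns less than its rivals whatever output it tries. They stay satisfied, and it stays dissatisfied until it returns. Now apply (T).

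(c) I show first that single trembles lead from every absorbing state to $s^c$. Then I show that one tremble leads from $s^c$ to each of the other states in question. By (T) this proves the claim.

*Step 1.* Consider an absorbing state with common profit $v<\pi^c$, and fix a market $h$. Since $C$ is a component with several markets, $h$ observes another market, and some $g\neq h$ observes $h$. By Lemma 1(b), it suffices to make all firms in one market dissatisfied. This happens in $g$ if all profits in $h$ rise above $v$.

If $h$ is asymmetric, (F2) provides such a tremble. Suppose that $h$ is symmetric with output $x\ge x^w$, and let one firm tremble to the next lower output. Its rivals gain. For small mesh it gains too, because its marginal profit is uniformly continuous and $P(nx)+xP'(nx)-c'(x)<0$ on $[x^w,\bar x]$.

If $h$ is symmetric with output $x<x^w$, let one firm tremble to $x^w$. Its rivals now earn less than $v$, and by (F1) less than the deviator. They are dissatisfied and can follow, after which $h$ earns the Walrasian profit $\pi^w$. If $\pi^w>v$, all of $g$ is dissatisfied. If $\pi^w<v$, all of $h$ is. If $\pi^w=v$, we are in an absorbing state of the preceding kind.

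*Step 2.* Let $d=x^c+\delta$ be the grid point just above $x^c$. Say that a market *cheats* if one firm produces $d$ and the others produce $x^c$. With $b=-x^cP'(nx^c)>0$, the cheater earns $\pi^c+(n-1)b\delta+o(\delta)$, and each rival earns $\pi^c-b\delta+o(\delta)$. Thus cheating by firm $i$ in market $h$ changes the aspiration level of a firm $p$ by
$$b\delta\Big(nw_{pi}-\sum_{q\in h}w_{pq}\Big)+o(\delta). \tag{3}$$
Call $i$ a *favorite* of $p$ if it has maximal weight $w_{pi}$ within $h$. For a favorite the bracket is nonnegative, and it is positive if $p$ weighs $h$ unequally.

Choose the mesh so small that the following two statements hold. First, all firms in a cheating market earn more than $\pi^w$. Second, a firm $p$ in a colluding market is dissatisfied whenever every market colludes or cheats, all cheaters are favorites of $p$, and $p$ weighs some cheating market unequally. This is possible by (3), since there are finitely many cases.

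For $\emptyset\ne U\subseteq C$, a *$U$–state* is one in which the markets in $U$ cheat and the others collude.

*From a $U$–state, all firms in $U$ can be brought to any $x\in A\cap[d,x^w]$ while the others stand still.* The cheaters' rivals earn the lowest profit in $C$, and every market contains a firm that earns more. So they are all dissatisfied and can move to $x$ at once. If $x>d$, the former cheaters now earn less than their rivals by (F1), and hence less than $\pi^c$. For the same reason as before, they are all dissatisfied and can follow.

A nonempty intersection of insulated sets is insulated. As $C$ has no two disjoint insulated subsets, a minimal one is contained in all the others. Let $g^*$ be a market in it.

*If $g^*\in U\ne C$, a $U$–state leads to a $(U\cup\{g\})$–state for some $g\notin U$.* The set $C\setminus U$ is not insulated. So a firm $p$ in some $g\notin U$ weighs a market in $U$ unequally. First bring all of $U$ to $x^w$. As long as some markets remain at $x^w$, they do not form a closed set. One of them therefore observes a colluding or cheating market, and all its firms are dissatisfied. Let it move to the profile in which a favorite of $p$ cheats. When all of $U$ has done so, $p$ is dissatisfied and can move to $d$.

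A single tremble at $s^c$ produces a $\{g^*\}$–state. Hence a $C$–state is reachable, and from there the state in which all firms produce $x$. ■

Thus no such network singles out the Cournot–Nash outcome, even if firms put almost all weight on their counterparts in other markets. Moreover, with generic weights every observation of another market is distorted. A component with several markets then falls under (c).

The required mesh depends on the network, but it need not be very small. Take two duopolies with $P(X)=1-X$, no costs and $A=\{0.01,0.02,\dots,0.5\}$. If all weights are $0.25$, only collusion is stochastically stable. Now let one firm weigh the two firms in the other market by $0.26$ and $0.24$. Cheating changes their profits by $+0.0024$ and $-0.0025$, and $0.26\cdot0.0024>0.24\cdot0.0025$. The other requirements on the mesh are also met. So every output from $0.25$ to $0.5$ is stochastically stable.

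## 4 Large populations

Stochastic stability lets $\varepsilon$ vanish in a fixed population. I now ask when a small but fixed $\varepsilon$ is harmless regardless of population size.

In this section *the members of a group use the same weights*. A group is *active* if one of its members is dissatisfied. In that case all its worst-off members are dissatisfied, so an active group that is not at $a^c$ can be reduced.

A family of networks is *sparse* if, for some integer $D$, all weights are multiples of $1/D$ and each group is observed by at most $D$ groups. Each group then also observes at most $D$ groups. The family is *uniformly cooperative* if, for every admissible game and every $\varphi$,
$$\lim_{\varepsilon\to0}\ \sup\ \mu_\varepsilon(g\text{ does not play }a^c)=0,$$
where the supremum runs over all networks in the family and all their groups $g$.

Let $I(g)$ be the smallest insulated set containing $g$. It consists of $g$, the groups that $g$ distorts, the groups that these distort, and so on.

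**Proposition 3** *A sparse family is uniformly cooperative if and only if all its networks satisfy (I) and the sets $I(g)$ are of bounded size.*

*If their size is unbounded, then for every $\eta>0$ there is an admissible game, with uniform $\varphi$, such that for every $\varepsilon\in(0,1/2]$ some group in some network plays $a^c$ with stationary probability less than $\eta$.*

For example, consider rings in which each group observes the next one and all but two groups distort it. Every ring satisfies (I), but a sparse family of ever longer rings is not uniformly cooperative.

**Proof of necessity.** Condition (I) is necessary by Proposition 1. If the $I(g)$ are unbounded, there are arbitrarily long chains of distinct groups $g_0,\dots,g_L$, each distorting the next. I construct a game in which dissatisfaction percolates along such chains.

Let $A=\{0\}\cup(\{1,\dots,M\}\times\mathbb Z_n)$. A profile is a *contest* if nobody plays 0 and all first coordinates differ. To find its *winner*, order the players by their first coordinates and take the one whose position equals the sum of the second coordinates modulo $n$. Every player pays $1/(2nD)$ for each nonzero action in his group. In a contest the winner also receives 1 from each of the others.

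The game is admissible with $a^c=(0,\dots,0)$. Profiles that are not contests are flat at a level in $[-1/(2D),0]$. Losers of a contest are always dissatisfied, since they earn the lowest possible payoff and every group contains somebody who earns more.

Suppose that a group is in a contest, or that all its members redraw. Its next profile is then a contest with probability at least $1-\delta$, where $\delta=n^2/M\le1/2$, and all members are equally likely to win. We can therefore generate the process by attaching to each group and period, independently of each other and of the trembles, an *accident* of probability $\delta$ and a uniformly chosen *nominee*. In the two situations just named, the absence of an accident produces a contest won by the nominee.

Divide time into blocks of $T$ periods. Call $(j,m)$ *open* if both of the following hold in block $m$:

- Neither $g_j$ nor $g_{j+1}$ has an accident.
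- In some period before the last, every group observed by $g_j$ has no accident, has no tremble, and nominates a member to whom $g_j$ gives maximal weight.

If $(j,m)$ is open and $g_j$ or $g_{j+1}$ enters block $m$ in a contest, then $g_j$ ends the block in a contest. This is clear if $g_j$ enters in a contest. Otherwise consider the special period. Each observed group is then flat or in a contest won by its nominee, and $g_{j+1}$ is of the second kind. So the aspiration level of $g_j$ is at least $1/D-1/(2D)>0$. If $g_j$ is still flat, all its members redraw, and it enters a contest.

The probability that $(j,m)$ is open is at least
$$1-2T\delta-(1-\beta)^{T-1},\qquad \beta=(2^{-n-1}/n)^D .$$
This can be brought arbitrarily close to one by choosing first $T$ and then $M$. The events have a dependency graph of degree at most $(D+1)^2$, whatever $T$ and $M$ are.

I use two standard results. Events with a dependency graph of bounded degree dominate independent events whose probability tends to one as their own probabilities do (Liggett et al., 1997). In independent oriented site percolation, the survival probability tends to one with the density, and on survival the number of sites reached at depth $L$ tends to infinity (see Durrett, 1984).

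Consider open paths that start at $(0,L)$ and step from $(j,m)$ to $(j,m-1)$ or $(j+1,m-1)$. By these results we can fix $T$ and $M$, independently of $\varepsilon$, with the following property. For every $N$ and all large $L$, with probability above $1-\eta/2$ such paths reach at least $N$ sites $(j,1)$.

Start from $\mu_\varepsilon$ one period before block 1. In that period each $g_j$ has $n$ trembles and no accident with probability $\varepsilon^n(1-\delta)$, independently of the other groups and of the blocks. It then enters block 1 in a contest. If this happens at one of the sites reached, $g_0$ ends block $L$ in a contest. For large $N$ and $L$ this has probability above $1-\eta$. ■

**Proof of sufficiency.** Let (I) hold and let $|I(g)|\le K$ throughout. Suppose that along some sequence of networks, with $\varepsilon\to0$, a group $g_0$ fails to play $a^c$ with probability bounded away from zero. I pass to a limit network and find in it an infinite region that is stuck at a low payoff. I then show that trembles would create cooperation there faster than they destroy it.

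By sparseness we can take a subsequence along which, for every $R$, the part of the network within $R$ observation steps from $g_0$ is eventually constant and its stationary distribution converges. We obtain a finite or countable network, with the same bounds $D$ and $K$, and a distribution $\mu$ on its states. Since each group observes finitely many others, $\mu$ is stationary for the unperturbed process. Below, "almost surely" refers to $\mu$. Lemma 1(a) remains valid in the limit network.

*Step 1.* Call a group *frozen* if it is inactive in every reachable state. I claim that, for almost every $s$, a group that is frozen at a profile $a$ in some state reachable from $s$ already plays $a$ in $s$.

Let $F$ be the set of states in which a given group is frozen at $a$. Whether a finite sequence of moves is possible and activates the group depends on only finitely many groups. So $F$ cannot be left even if infinitely many dissatisfied players move at once. By stationarity, the process almost surely never enters $F$ from outside.

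Suppose that moves of a finite set $H$ of groups lead from $s$ to $s'\in F$. With positive probability the process makes these moves while the finitely many other groups that observe $H$, or are observed by it, stand still. The remaining groups do not observe $H$, so their moves could equally have been made afterwards, from $s'$. The resulting state is therefore in $F$. Hence almost every such $s$ is in $F$. As there are countably many groups and profiles, the claim follows.

*Step 2.* Take a state $s$ and finite sets $H_1\subseteq H_2\subseteq\cdots$ that exhaust the groups. At stage $j$, as long as moves outside $H_j$ can activate a group in $H_j$ that is not at $a^c$, make these moves and reduce that group. Each stage ends, since the total rank in $H_j$ falls. After stage $j$, the groups in $H_j$ never change again. So the states converge to a reduced state $s^*$. Let $v^*$ be its lowest payoff. Almost surely:

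(i) a finite insulated set that plays $a^c$ in $s^*$ does so in $s$;

(ii) if $v^*<\pi^c$, then some closed set is flat at $v^*$ in $s$.

For (i), the set is frozen at a late stage, and Step 1 applies. For (ii), Lemma 1(a) gives a closed set $Y$ that is flat at $v^*$ in $s^*$. Moves outside $Y$ do not affect $Y$. At the end of stage $j$, moves in $Y\setminus H_j$ cannot activate any group in $Y\cap H_j$. These groups are therefore frozen, and Step 1 applies again.

*Step 3.* With positive probability $g_0$ does not play $a^c$. By (i) and (ii), with positive probability some closed set is flat at a level below $\pi^c$. Let $v$ be the lowest level for which this is true.

Every closed set contains a minimal insulated set, and there are countably many of these. So we can fix a minimal insulated set $S$ such that the smallest closed set $Z\supseteq S$ is flat at $v$ with probability $\gamma>0$. Since $S=I(f)$ for each $f\in S$, each such $f$ observes all other groups of $Z$, directly or indirectly.

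The set $Z$ is infinite. Otherwise it would contain a fixed component of the approximating networks, which plays $a^c$ almost surely by Proposition 1.

The following also holds almost surely:

(iii) if each group in $S$ is at $a^c$ or flat at $v$, and some $g\in Z$ is at $a^c$, then all of $S$ is at $a^c$.

To see this, use Step 2 with $H_1=S\cup\{g\}$. Then $g$ stays at $a^c$, and each group in $S$ either keeps its profile or moves to $a^c$. By (ii) and the choice of $v$, we have $v^*\ge v$. If a group in $S$ were still flat at $v$ in $s^*$, Lemma 1(a) would make $g$ flat at $v$. So $S$ plays $a^c$ in $s^*$, and (i) gives (iii).

*Step 4.* The set $Z$ contains an infinite path of distinct groups, each observing the next. As the sets $I(\cdot)$ are finite, infinitely many consecutive pairs $(g_j,h_j)$ on it satisfy $h_j\notin I(g_j)$. Fix $M$ such pairs with $h_j\notin S$, and put $B_j=S\cup I(g_j)$. This set is insulated, has at most $2K$ groups, and does not contain $h_j$.

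Now run the stationary process on an approximating network. Fix $\theta\in(0,1]$ and let $T=\lfloor \theta/\varepsilon\rfloor$. For $0\le t<T$, let $G_{jt}$ be the event that all of the following occur:

- In period $t$, all groups within two observation steps from $B_j$ are flat at $v$.
- In the transition to $t+1$, one member of $h_j$ trembles and raises its joint payoff, and nobody else in the groups observed by $g_j$ trembles.
- From period $t$ to period $T+1$, nobody in $B_j$ trembles, and each group in $B_j$ draws $a^c$ the first time it is active, if it ever is.

Far out in the sequence the first requirement has probability at least $\gamma/2$. By (2), we thus have $\Pr(G_{jt})\ge c_0\varepsilon$, where $c_0>0$ does not depend on $j$, $t$, $M$ or $\theta$. Two distinct events require two distinct trembles, so their intersection has probability at most $(n\varepsilon)^2$. Hence
$$\liminf\ \Pr\Big(\bigcup_{j,t}G_{jt}\Big)\ \ge\ c_0M\theta-(nM\theta)^2 .$$

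On $G_{jt}$, group $g_j$ is active in period $t+1$, since it does not distort $h_j$. It therefore moves to $a^c$. Every group in $B_j$ stays flat at $v$ or at $\pi^c$, and $B_j$ is insulated, so those at $a^c$ remain satisfied. Thus the hypothesis of (iii) holds in period $T+1$ with $g=g_j$. The failure of (iii) for one of $g_1,\dots,g_M$ concerns finitely many groups, so its probability tends to zero. Apart from this event, $S$ makes a transition into full cooperation by period $T+1$.

In a stationary process, transitions into full cooperation of $S$ are as frequent as transitions out of it. The latter require a tremble in $S$, which has probability at most $nK\varepsilon$ per period. Therefore
$$c_0M\theta-(nM\theta)^2\le nK\theta .$$
This is false for $M>nK/c_0$ and small $\theta$. ■

Proposition 3 fixes the networks and asks about all games. If the game is fixed instead, even widespread distortions can be harmless, provided that they average out.

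For the last result, partners still share their weights, but any weight may be zero. Suppose that the matrix $W=(w_{pq})$ is doubly stochastic, so that all players receive the same total attention. Suppose also that, for some $\lambda\in[1/k,1/2]$,
$$\|Wy\|\le\lambda\|y\|\quad\text{whenever }\textstyle\sum_q y_q=0, \tag{4}$$
in the Euclidean norm. Let $\rho$ be the share of groups that do not play $a^c$.

**Proposition 4** *Consider an admissible game in which $a^c$ is the only maximizer of $\Pi$ and every flat profile is symmetric. There is a constant $K$, depending only on the game and on $\varphi$, such that for all such $W$ and all $\varepsilon\in(0,1/2]$,*
$$E_{\mu_\varepsilon}[\rho]\le K\Big(\frac1{\log(1/\lambda)}+\varepsilon+\varepsilon^{-K}e^{-k/K}\Big).$$

**Proof.** Below, $c$ and $K$ are positive constants that depend only on the game and $\varphi$ and may change from line to line. We may assume that $\lambda$ and $\varepsilon$ are small, and hence that $k$ is large. Put $\sigma=(\min\varphi)^n$ and $\kappa=\sigma/12$. With $\bar\Pi$ the average payoff, define
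$$\Phi=\sum_g\kappa^{\operatorname{rank}(a^g)}-\kappa k,\qquad V=\sum_q(\Pi_q-\bar\Pi)^2 .$$
A prime denotes next period's value.

*Step 1.* We have $V\ge ck\rho(1-\rho)$. Also, $V$ is at least $c$ times the number of asymmetric groups. Hence $V\ge c|\Phi|$ when $\rho\ge1/2$.

Let $N_0$ be the number of active groups at $a^c$, and $N_1$ the number of other active groups. The vector of payoffs minus aspiration levels has bounded entries and sum zero. By (4) its squared norm is at least $V/4$. So it has at least $cV$ negative entries, and $N_0+N_1\ge cV$. An active group at $a^c$ has an aspiration level above $\pi^c\ge\bar\Pi+c\rho$. So (4) also gives $N_0\le K\lambda V$ when $\rho\ge\sqrt\lambda$.

Groups move independently, so $E[e^{\Phi-\Phi'}]$ is a product over groups. An active group of rank $r\ge1$ is reduced with probability at least $\sigma$. Its factor is at most $\exp(\kappa^r-\sigma\kappa^{r-1}/2)\le\exp(-\kappa^n)$. The factor of an active group at $a^c$ is at most $e$, and that of an inactive group is at most $e^{2n\varepsilon}$. Thus, if $\rho\ge\sqrt\lambda$,
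$$E[e^{\Phi-\Phi'}]\le e^{-\kappa^nN_1+N_0+2n\varepsilon k}\le e^{-cV+2n\varepsilon k}. \tag{5}$$
By Jensen's inequality, $E[\Phi'-\Phi]\ge cV-2n\varepsilon k$ in such states.

*Step 2.* Call a state *low* if $\Phi<\kappa k$ and *high* if $\Phi\ge2\kappa k$. I show that low states are rare. A state that is not high has $\rho>3/4$. Choose $m=\lceil K(\varepsilon k+1)\rceil\ge 2n\varepsilon k+1$ so that the last exponent in (5) is at most $-1$ whenever $\rho\ge1/2$ and $|\Phi|\ge m$. We may assume that $8m\le\kappa k$.

The range of $\Phi$ has length at most $k$. So from any state, $\Phi$ exceeds $-m$ within expected time $k$. If the state is then not high, choose $8m$ groups that are not at $a^c$. With probability at least $(\varepsilon^n\sigma)^{8m}$ they all move to $a^c$, which adds at least $8m(1-\kappa)$ to $\Phi$. By the factor bounds and Markov's inequality, with probability at least $1/2$ the other groups subtract at most $8m\kappa+m$. Then $\Phi\ge2m$.

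From there $\Phi$ is outside $[m,2\kappa k)$ within expected time $k$. Until then $e^{-\Phi}$ is a supermartingale, so it leaves downwards with probability at most $e^{-m}$. Repeating such attempts, the expected time to reach a high state is at most $Kk(\varepsilon^n\sigma)^{-8m}$.

In a state that is not low and has $\rho\ge1/2$, we have $E[e^{-\Phi'}]\le e^{-\Phi}$. If $\rho<1/2$, each group at $a^c$ stays there with probability at least $\sigma$, so
$$E[e^{-\Phi'}]\le e^{\kappa k}(1-\sigma/2)^{k/2}\le e^{-2\kappa k}.$$
By optional stopping, a high state leads to a low one within $T$ periods with probability at most $(T+1)e^{-\kappa k}$. Take $T=\lceil e^{\kappa k/2}\rceil$ and consider the stationary process in period $T$. For small $\varepsilon$ the two estimates give
$$\mu_\varepsilon(\text{low})\le K\varepsilon^{-K}e^{-k/K}. \tag{6}$$

*Step 3.* Call a transition a *crash* if $\rho<\lambda^{1/2}$ and $\rho'>\lambda^{1/4}$. Every group keeps its profile with probability at least $\sigma$. So $k\rho'$ dominates a binomial variable with parameters $k\rho$ and $\sigma$, which gives
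$$E\Big[\frac{1+k\rho}{1+k\rho'}\Big]\le\frac1\sigma .$$
Hence the expected negative part of the change in $\log(1+k\rho)$ is at most $1/\sigma$. By stationarity, the same is true of the positive part. A crash raises $\log(1+k\rho)$ by at least $\frac14\log(1/\lambda)-\log2$. So crashes have stationary probability at most $K/\log(1/\lambda)$.

Finally, let $y=1-\kappa-\Phi/k$, so that $0\le y\le\rho$. In a state that is not low we have $1-\rho\ge\kappa$. If also $\rho\ge\sqrt\lambda$, Step 1 gives $E[y'-y]\le-c\rho+2n\varepsilon$. If $\rho<\sqrt\lambda$, then $y'-y\le\lambda^{1/4}$ unless there is a crash. The stationary mean of $y'-y$ is zero, and so
$$cE_{\mu_\varepsilon}[\rho]\le 2n\varepsilon+K\lambda^{1/4}+\Pr(\text{crash})+K\mu_\varepsilon(\text{low}).$$
Together with (6) this proves the claim. ■

For an example, fix $D\ge16$ and take one random $D$–regular graph on the groups for each of the $n$ player roles. Let a group average the payoffs of the role $i$ players among its neighbors in graph $i$, for all $i$. With probability tending to one, the nontrivial eigenvalues of these graphs are at most $2\sqrt{D-1}+o(1)$ in absolute value (Friedman, 2008). Then (4) holds with $\lambda=2/\sqrt D$.

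Each group here looks at only $nD$ players, and it typically sees just one member of each group it looks at. Yet in a game covered by Proposition 4, any share of cooperation below one is attained with a fixed $D$, for all small $\varepsilon$ and all $k\ge K'\log(1/\varepsilon)$, where $K'$ is a constant.

[^1]: Merging classes of equal actions is also how Yongacoglu et al. (2023) construct satisficing paths to equilibrium in symmetric games. Using a payoff gain in one group to unsettle another is the idea of Oechssler's (2001) proof.
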